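# Odd Clique Inequalities Give the Semidefinite Bound on Uncut Weight up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *odd clique* inequalities for the cut polytope are the rounded positive semidefinite (psd) inequalities whose generating vectors have entries $0,\pm1$. We compare them with the psd relaxation, by estimates that do not depend on the number $n$ of vertices. For non-negative weights, their lower bound on the uncut weight is at least $1/60$ of the psd lower bound. Their integrality ratio is therefore below $1.99$ for max-cut and $O(\sqrt{\log n})$ for minimum uncut. For max-cut it is at least $5/4$.

If entries up to $B$ in absolute value are allowed, every feasible point lies within $O(\log(2B)/B)$ of the psd relaxation in each coordinate. This is best possible apart from the logarithm. We also prove a conjecture of Giandomenico and Letchford on the antiweb inequalities implied by odd clique inequalities.

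**Key words.** Max-cut problem – Stable set problem – Semidefinite relaxation – Polyhedral combinatorics

## 1. Introduction

The two standard relaxations of the max-cut problem have very different worst cases. For non-negative weights, the triangle inequalities have integrality ratio $2$ (Poljak & Tuza [15]), while the psd inequalities have ratio below $1.139$ (Goemans & Williamson [11]). Both families are implied by the *rounded psd* inequalities, one for each integer vector $b$.

Giandomenico & Letchford [10] projected these inequalities into the space of the stable set problem. The full family proved to be very strong there. The subfamily with $b\in\{0,\pm1\}^n$, the *odd clique* inequalities of Barahona & Mahjoub [6], proved to be weak. This leads to a basic question: how much of the strength of semidefiniteness survives when the entries of $b$ are bounded?

One might expect little to survive as $n$ grows, since the entries of an eigenvector can range over many orders of magnitude. For max-cut, however, the loss is bounded independently of $n$. We prove the following, where weights are always non-negative.

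- The odd clique lower bound on the uncut weight is at least $1/60$ of the psd lower bound. Hence, up to constant factors, this linear relaxation shares the $\sqrt\varepsilon$ guarantee of [11] and the $O(\sqrt{\log n})$ guarantee of [1].
- Its integrality ratio for max-cut lies between $5/4$ and $1.986$. It is thus strictly better than that of the triangle inequalities, and strictly worse than that of the psd inequalities.
- The inequalities with $|b_i|\le B$ enforce semidefiniteness up to an error $O(\log(2B)/B)$ in each coordinate. No bound below $1/(8B)$ holds for all $n$.
- The sufficient condition in [10] for a facet-inducing antiweb inequality to follow from the odd clique inequalities is also necessary, as conjectured there.

Section 2 fixes notation and reviews earlier work. Section 3 develops the main tool, which expresses a psd inequality approximately through vectors with small entries. We apply it to odd clique inequalities in Section 4 and to general $B$ in Section 5. Section 6 treats antiwebs, and Section 7 concludes.

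## 2. Review of Known Results

### 2.1. The relaxations

Let $y$ be indexed by the edges of the complete graph on $n\ge3$ vertices. The *matrix of* $y$ is the symmetric matrix $X$ with $X_{ii}=1$ and $X_{ij}=1-2y_{ij}$. The psd relaxation $\mathcal J_n$ consists of the vectors whose matrix is psd. For $b\in\mathbb Z^n$, the rounded psd inequality can be written as

$$b^TXb\ \ge\ \begin{cases}1&\text{if }\sum_i b_i\text{ is odd},\\0&\text{otherwise.}\end{cases}\tag{1}$$

For an integer $B\ge1$, let $\mathcal R^B_n$ be the polytope defined by (1) for all $b\in\{-B,\dots,B\}^n$. Its points satisfy the triangle inequalities and $|X_{ij}|\le1$.

The odd clique inequalities are those with $B=1$ and odd support, and they suffice to define $\mathcal R^1_n$. Indeed, the inequalities with support of size two follow from the triangle inequalities. One with larger even support follows by summing the inequalities obtained on deleting a single vertex.

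We normalize weights $w\ge0$ to have sum $1$. We write $\mathrm{mc}$, $\mathrm{sdp}$ and $\mathrm{lp}_B$ for the maximum of $w^Ty$ over cuts, over $\mathcal J_n$ and over $\mathcal R^B_n$, respectively. The *minimum uncut* weight is $1-\mathrm{mc}$, and $\mathrm{mc}\ge1/2$.

The Euclidean norm is $\|\cdot\|$. For a symmetric matrix $W$ we put
$$\langle W,X\rangle=\operatorname{tr}WX,\qquad \|W\|_1=\sum_{u,v}|W_{uv}|,\qquad s(W)=\sum_{u<v}|W_{uv}|.$$

### 2.2. Earlier bounds and methods

Avis & Umemoto [4] studied (1) on random graphs with $\sum_i|b_i|$ bounded. By the Sherali–Adams lower bounds of Charikar, Makarychev & Makarychev [8], valid inequalities on boundedly many vertices cannot bring the ratio below $2$.

The closest positive results are due to O'Donnell & Schramm [14] and Hopkins, Schramm & Trevisan [12]. The latter show that $n^\alpha$ rounds of Sherali–Adams give a ratio below $2$ for each fixed $\alpha>0$. These relaxations limit the support of an inequality and allow arbitrary coefficients, whereas we do the opposite.

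Bilu & Linial [7] bound the spectral norm of a matrix by testing it on $0/1$ vectors, with a logarithmic loss. Their hypothesis is two-sided and involves a bound on the absolute row sums. Neither is available for $X$.

Several of our ingredients are borrowed:

- Truncated Gaussian vectors appear in [2, 9].
- The combination of random walks with triangle inequalities is used in [12], and is related to Ball's notion of Markov type [5].
- The graph in Section 5.2 adapts a construction of Pyber, Rödl & Szemerédi [16].

## 3. Decomposing a Psd Inequality

Throughout this section, $X$ is the matrix of a point of $\mathcal R^B_n$.

### 3.1. Rounding and truncation

**Lemma 1.** *If $c\in\mathbb R^n$ and $|c_v|\le\tau$ for all $v$, where $\tau>0$, then $c^TXc\ge-\frac{\tau}{B}\sum_v|c_v|$.*

*Proof.* Round the entries of $Bc/\tau$ independently to adjacent integers, preserving expectations. The resulting vector $b$ has $|b_v|\le B$ and $\operatorname{Var}b_v\le B|c_v|/\tau$. Since $X_{vv}=1$,
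$$0\le\mathbb E\,b^TXb\le(B/\tau)^2c^TXc+(B/\tau)\sum_v|c_v|.\qquad\square$$

Let $\nu$ be a standard normal variable, and put $\Phi(x)=\Pr(|\nu|\le x)$. Let $T_K$ denote truncation to $[-K,K]$. For $K>0$ define
$$a=\sqrt{\frac2\pi}\,\frac{K}{\Phi(K)},\qquad \kappa^2=\frac2{K^2}\max_{x\ge K}x^2e^{-x^2/2}.$$

Given a positive definite matrix $W$ and $\theta>1$, let $P_j$ be the spectral projector of $W$ for the *band* $(\theta^{j-1},\theta^j]$, where $j\in\mathbb Z$. Define the norm $\|x\|_*=\sum_j\|P_jx\|$.

**Lemma 2.** *With this notation,*
$$\langle W,X\rangle\ \ge\ -\frac{a\sqrt\theta}{B}\sum_v\|We_v\|_*-\Big(\kappa^2+\frac{\kappa K}{B\,\Phi(K)}\Big)\operatorname{tr}W.\tag{2}$$

*Proof.* Integration by parts gives $\mathbb E\,\nu T_x(\nu)=\Phi(x)$. So $T_x(\nu)/\Phi(x)-\nu$ is orthogonal to both $1$ and $\nu$. We claim that
$$\mathbb E\big(T_x(\nu)/\Phi(x)-\nu\big)^2\le2e^{-x^2/2}.\tag{3}$$

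For $x\le1$, the left side is at most $x^2/\Phi(x)^2-1\le\Phi(1)^{-2}-1<2e^{-1/2}$.

For $x\ge1$, orthogonality shows that it is at most $\Phi(1)^{-2}\,\mathbb E(\nu-T_x\nu)^2$. Writing $\varphi$ for the normal density, we have
$$\mathbb E(\nu-T_x\nu)^2=2e^{-x^2/2}\int_0^\infty u^2e^{-xu}\varphi(u)\,du.\tag{4}$$
Now (3) follows from $u^2e^{-u}\le4e^{-2}$ and $\Phi(1)^2>0.466$.

Next let $U$ be psd with eigenvalues at most $1$. Let $g$ be a centred Gaussian vector with covariance $U$, and put $\sigma_v=\sqrt{U_{vv}}\le1$. Define
$$c_v=T_K(g_v)/\Phi(K/\sigma_v),\qquad h_v=c_v-g_v,$$
with $c_v=0$ if $\sigma_v=0$. Then $|c_v|\le K/\Phi(K)$. Applying (3) with $x=K/\sigma_v$ gives $\mathbb Eh_v^2\le\kappa^2\sigma_v^4$. In particular, $\mathbb E|c_v|\le\sqrt{2/\pi}\,\sigma_v+\kappa\sigma_v^2$.

The Hermite expansion of $h_v$ has no terms of degree below two. Therefore $\mathbb E\,g_uh_v=0$ for all $u,v$, and
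$$|\mathbb E\,h_uh_v|\le\Big(\frac{U_{uv}}{\sigma_u\sigma_v}\Big)^2\kappa^2\sigma_u^2\sigma_v^2=\kappa^2U_{uv}^2 .$$
Since $|X_{uv}|\le1$, we obtain $\mathbb E\,h^TXh\le\kappa^2\operatorname{tr}U^2\le\kappa^2\operatorname{tr}U$.

We have $\langle U,X\rangle=\mathbb E\,c^TXc-\mathbb E\,h^TXh$, and Lemma 1 bounds the first term. After rescaling, we conclude that every psd matrix $U$ with eigenvalues at most $t$ satisfies
$$\langle U,X\rangle\ge-\frac aB\sum_v\sqrt{t\,U_{vv}}-\Big(\kappa^2+\frac{\kappa K}{B\,\Phi(K)}\Big)\operatorname{tr}U .$$

Finally, take $U=P_jW$ and $t=\theta^j$. An eigenvalue $\lambda$ in band $j$ satisfies $t\lambda\le\theta\lambda^2$, so $tU_{vv}\le\theta\|P_jWe_v\|^2$. Summing over $j$ gives (2). $\square$

### 3.2. Removing the dependence on the dimension

The number of bands in (2) is unbounded. We overcome this by adding a diagonal matrix that confines each unit vector $e_u$ almost entirely to one band.

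**Lemma 3.** *For every psd matrix $W$ and every $0<\varepsilon\le1$,*
$$\langle W,X\rangle\ge-\frac{1+\varepsilon}{B}\,s(W)-3\cdot10^4\,\varepsilon^{-5}\operatorname{tr}W .$$

*Proof.* Deleting zero rows and columns, we may assume that the diagonal of $W$ is positive. Put
$$K=\sqrt\varepsilon,\qquad\theta=e^{\varepsilon/2},\qquad\eta=\varepsilon/8,\qquad\gamma=\varepsilon^4/(16\pi)^2 .$$
Let $j(u)$ be the least integer for which $\ell_u:=\theta^{j(u)-1/2}\ge W_{uu}/\gamma$. Put $\Lambda=\operatorname{diag}(\ell_u)$ and $W'=W+\Lambda$. The bands and the norm $\|\cdot\|_*$ will be those of $W'$.

We have $W'_{uu}\le(1+\gamma)\ell_u$. Since $W'\succeq\Lambda$, we also have $(W'^{-1})_{uu}\le1/\ell_u$. Let $\lambda$ be distributed according to the spectral measure of $W'$ at $e_u$. Then
$$\mathbb E\ln^2(\lambda/\ell_u)\le\mathbb E(\lambda/\ell_u+\ell_u/\lambda-2)\le\gamma .$$
On band $j(u)+i$ with $i\ne0$, we have $|\ln(\lambda/\ell_u)|\ge(|i|-\frac12)\ln\theta$. Since $\sum_{i\ne0}(|i|-\frac12)^{-2}=\pi^2$, the Cauchy–Schwarz inequality gives
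$$\sum_{j\ne j(u)}\|P_je_u\|\le\frac{\pi\sqrt\gamma}{\ln\theta}=\eta .\tag{5}$$

Now fix $v$. The bands $j\le j(v)$ contribute at most $\theta^{j(v)}\|e_v\|_*\le\sqrt\theta(1+\eta)\ell_v$ to $\|W'e_v\|_*$. For the other bands, expand $W'e_v=\sum_uW'_{uv}e_u$ and use (5). Their contribution is at most
$$\eta\sum_u|W'_{uv}|+\sum_{u:\,j(u)>j(v)}|W_{uv}| .$$
When we sum over $v$, each unordered pair occurs at most once in the last term. Hence
$$\sum_v\|W'e_v\|_*\le(1+2\eta)s(W)+\big(\sqrt\theta(1+\eta)+\eta(1+\gamma)\big)\operatorname{tr}\Lambda\le(1+2\eta)s(W)+1.6\operatorname{tr}\Lambda .$$

Jensen's inequality gives $a\le e^{\varepsilon/6}$. So $a\sqrt\theta\le1.52$ and $a\sqrt\theta(1+2\eta)\le e^{2\varepsilon/3}\le1+\varepsilon$. Moreover, $\kappa^2=4/(e\varepsilon)$ and $K/\Phi(K)\le1/\Phi(1)$, so the coefficient of the trace in (2) is at most $3.25/\varepsilon$. Lemma 2 now yields
$$\langle W,X\rangle=\langle W',X\rangle-\operatorname{tr}\Lambda\ge-\frac{1+\varepsilon}Bs(W)-\frac7\varepsilon\operatorname{tr}\Lambda .$$
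To finish, note that $\operatorname{tr}\Lambda\le(\theta/\gamma)\operatorname{tr}W\le4200\,\varepsilon^{-4}\operatorname{tr}W$. $\square$

## 4. Odd Clique Inequalities

### 4.1. Comparison with the psd relaxation

The following is our main result. The large constant of Lemma 3 enters it only through its logarithm.

**Theorem 1.** *For every $y\in\mathcal R^1_n$ there is a $z\in\mathcal J_n$ such that, for every edge $e$,*
$$z_e\le60\,y_e\qquad\text{and}\qquad1-z_e\le60\,(1-y_e).$$
*In particular, $1-\mathrm{sdp}\le60\,(1-\mathrm{lp}_1)$ for all non-negative weights.*

*Proof.* Let $X$ be the matrix of $y$, and let $\Omega=\{\pm e_1,\dots,\pm e_n\}$. For $f,f'\in\Omega$ put
$$d(f,f')=1-f^TXf'=\tfrac12(f-f')^TX(f-f').$$
By the triangle inequalities and $|X_{ij}|\le1$, this is a semimetric on $\Omega$. Note that $d(e_i,e_j)=2y_{ij}$ and $d(e_i,-e_j)=2(1-y_{ij})$.

Consider matrices of the form
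$$L=\sum_k\omega_k(f_k-f_k')(f_k-f_k')^T,\qquad\omega_k\ge0,\quad f_k,f_k'\in\Omega.\tag{6}$$
By the separating hyperplane theorem, it suffices to prove for every such $L$ that
$$60\langle L,X\rangle\ge\min\{\langle L,Z\rangle:Z\succeq0,\ Z_{ii}=1\ \forall i\}.$$

The minimum is unchanged if we require only $Z_{ii}\ge1$, because projection of the Gram vectors onto the unit ball is odd and non-expansive. By semidefinite duality, it therefore equals $\operatorname{tr}D$ for some diagonal matrix $D$ with $0\preceq D\preceq L$.

So we must show that $60\langle L,X\rangle\ge\sigma:=\operatorname{tr}D$ for every such pair $L,D$. Adding a small multiple of $I$ to both preserves the form (6). By continuity, we may thus assume that $D$ is positive definite.

For each $k$, place conductance $\omega_k$ on each of the pairs $\{f_k,f_k'\}$ and $\{-f_k,-f_k'\}$. Let $(\xi_t)$ be the continuous-time Markov chain on $\Omega$ that leaves $\pm e_i$ along each pair at a rate equal to its conductance divided by $D_{ii}$. Start the chain in its stationary distribution, which gives probability $D_{ii}/(2\sigma)$ to each of $\pm e_i$.

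On odd functions, the generator acts as $-D^{-1}L$. Hence
$$M:=\sigma\,\mathbb E\,\xi_0\xi_t^T=D^{1/2}\exp\big(-tD^{-1/2}LD^{-1/2}\big)D^{1/2}.$$
The first expression gives $\|M\|_1\le\sigma$. The second gives $0\preceq M\preceq e^{-t}D$.

Per unit time, the expected total $d$-length of the jumps is $\frac2\sigma\sum_k\omega_kd(f_k,f_k')=\langle L,X\rangle/\sigma$. Since $d$ is a semimetric,
$$\sigma-\langle M,X\rangle=\sigma\,\mathbb E\,d(\xi_0,\xi_t)\le t\,\langle L,X\rangle.\tag{7}$$

On the other hand, $W=e^{-t}D-M$ is psd, with $s(W)\le\sigma/2$ and $\operatorname{tr}W\le e^{-t}\sigma$. Lemma 3 with $B=1$ and $\varepsilon=1/5$ gives
$$\langle M,X\rangle=e^{-t}\sigma-\langle W,X\rangle\le(0.6+10^8e^{-t})\,\sigma .$$
For $t=22$ this is at most $0.63\,\sigma$. By (7), $\langle L,X\rangle\ge0.37\,\sigma/22\ge\sigma/60$. $\square$

### 4.2. Integrality ratios

**Corollary 1.** *For non-negative weights, if $\mathrm{lp}_1=1-\varepsilon$ then $\mathrm{mc}\ge1-\sqrt{60\varepsilon}$. Moreover, $\mathrm{lp}_1\le1.986\,\mathrm{mc}$.*

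*Proof.* Hyperplane rounding [11] of $z$ leaves an edge $e$ uncut with probability $\frac2\pi\arcsin\sqrt{1-z_e}\le\sqrt{1-z_e}$. The first claim follows by concavity.

If $\varepsilon\ge0.007$, the second claim follows from $\mathrm{mc}\ge1/2$. Otherwise $\mathrm{sdp}\ge0.58$, and [11] gives $\mathrm{mc}\ge0.878\cdot0.58>1/1.986$. $\square$

The next corollary uses the chaining theorem of Arora, Rao & Vazirani [3] and Lee [13]. We take it in the form given by Sherman [17], which does not assume triangle inequalities.

> *Consider a family of $N$ unit vectors. For each vector $g$, let $\mathcal M(g)$ be a directed matching on the family, such that $\mathcal M(-g)$ is its reverse and $(v'-v)^Tg\ge1$ for each arc $(v,v')$. Suppose that $\mathbb E|\mathcal M(g)|\ge N/10$ for standard Gaussian $g$. Then some path of $O(\sqrt{\log N})$ arcs from these matchings joins two vectors at distance $\Omega(1)$.*

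**Corollary 2.** *For non-negative weights, $1-\mathrm{mc}\le O(\sqrt{\log n})\,(1-\mathrm{lp}_1)$.*

*Proof.* We follow the scheme of Agarwal et al. [1], measuring distances by $d$. Take an optimal $y$. Theorem 1 supplies unit vectors $v_f$, for $f\in\Omega$, with $v_{-f}=-v_f$ and $\|v_f-v_{f'}\|^2\le120\,d(f,f')$.

Let $\mu=\sum_ew_e(1-y_e)$, and let $\mu_i$ be the part of this sum on edges at $i$. If $\mu=0$, hyperplane rounding cuts every edge of positive weight. Otherwise, take $\lfloor n\mu_i/\mu\rfloor$ copies of each pair $\pm e_i$. This gives $m$ pairs, where $n\le m\le2n$.

Put $\Delta=c/\sqrt{\log n}$ for a small constant $c>0$. Let $A_g$ consist of the copies $f$ with $v_f^Tg\ge1$, so that $\mathbb E|A_g|>0.3m$. In $A_g$ choose a maximal matching of pairs $\{f,f'\}$ with $d(f,-f')<\Delta$, using the negated matching for $-g$. Each matched pair contributes the arcs $(-f,f')$ and $(-f',f)$ to $\mathcal M(g)$.

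Suppose that fewer than $m/10$ members of $A_g$ are unmatched for every $g$. Then the chaining theorem applies and gives $\Omega(1)\le120\,\Delta\cdot O(\sqrt{\log n})$, which is false for small $c$. So some set $A$ of at least $m/10$ copies satisfies $d(A,-A)\ge\Delta$. The edges at its vertices account for at least $\mu/20$.

Choose $r$ uniformly in $(0,\Delta/2)$, and let $F=\{f\in\Omega:d(f,A)\le r\}$. Then $F$ and $-F$ are disjoint. Put $i$ on one shore if $e_i\in F$, and on the other if $-e_i\in F$.

An edge $ij$ with a placed end is already cut, unless $F$ separates $e_i$ from $-e_j$ or $-e_i$ from $e_j$. This happens with probability at most $8(1-y_{ij})/\Delta$. Now repeat the procedure on the unplaced vertices. Since $\mu$ decreases geometrically, the expected uncut weight is $O(\mu/\Delta)$. $\square$

## 5. Larger Coefficients

### 5.1. An upper bound

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n$ and $B$ and every $y\in\mathcal R^B_n$, some $z\in\mathcal J_n$ satisfies*
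$$\max_e|y_e-z_e|\le C\,\frac{\log(2B)}B .$$
*In particular, $\mathrm{lp}_B\le\big(1.139+O(\log(2B)/B)\big)\,\mathrm{mc}$ for all non-negative weights.*

*Proof.* Let $X$ be the matrix of $y$. We first show that every psd matrix $W$ satisfies
$$\langle W,X\rangle\ge-\delta\|W\|_1,\qquad\text{where }\delta=O(\log(2B)/B).\tag{8}$$

Put $r_u=\sum_v|W_{uv}|$, which we may assume is positive. Apply Lemma 2 to $W'=W+\operatorname{diag}(r_u)/B$, with $\theta=2$ and $K=\sqrt{2+2\ln B}$. Then $a=O(K)$ and $\kappa^2\le1/B$.

We have $W'_{uu}\le2r_u$ and $(W'^{-1})_{uu}\le B/r_u$. So the function
$$\psi(\lambda)=1+\frac{\lambda}{2r_u}+\frac{r_u}{B\lambda}$$
has mean at most $3$ under the spectral measure of $W'$ at $e_u$.

Let $\psi_j$ be the infimum of $\psi$ on band $j$. At most $\log_2B+3$ bands meet $[r_u/B,2r_u]$. On either side of this interval, the numbers $1/\psi_j$ sum to at most $2$. By the Cauchy–Schwarz inequality,
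$$\|e_u\|_*^2\le\Big(\sum_j\psi_j\|P_je_u\|^2\Big)\Big(\sum_j\frac1{\psi_j}\Big)\le3(\log_2B+7).$$

Since $\|W'\|_1\le2\|W\|_1$, it follows that $\sum_v\|W'e_v\|_*=O(\sqrt{\log(2B)})\,\|W\|_1$. Also $\langle W,X\rangle=\langle W',X\rangle-\|W\|_1/B$. So (2) gives (8).

By (8) and the separating hyperplane theorem, some psd matrix differs from $X$ by at most $\delta$ in every entry. Raise its diagonal entries to $1+\delta$, and divide by $1+\delta$. The result is the matrix of a point $z\in\mathcal J_n$ with $|y_e-z_e|\le\delta$ for all $e$. The last claim follows from [11] and $\mathrm{mc}\ge1/2$. $\square$

### 5.2. A lower bound

**Theorem 3.** *For every $B\ge1$ and $\varepsilon>0$, there is a graph with non-negative weights for which*
$$\mathrm{sdp}\le\frac12+\varepsilon\qquad\text{and}\qquad\mathrm{lp}_B\ge\frac12+\frac1{8B}-\varepsilon .$$
*Hence the odd clique inequalities have integrality ratio at least $5/4$, and the bound in Theorem 2 cannot be reduced below $1/(8B)$.*

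*Proof.* Fix a small $\xi\le1/9$ and a large integer $k$. Put
$$\tau=\frac\xi k,\qquad\Delta=\Big\lceil\frac1\tau\Big\rceil,\qquad\zeta=\frac{\xi}{2B},\qquad\rho=\frac{1-2\xi}{2B(2+\xi)} .$$

The graph has levels $V_1,\dots,V_k$, with $|V_l|=\alpha_lN$ and $N\to\infty$. For each $i<l$, every vertex of $V_l$ is joined to one *parent* in $V_i$, chosen uniformly and independently. Such an edge has weight $1/\big(\binom k2|V_l|\big)$.

We choose rational numbers $\alpha_l>0$ in decreasing order of $l$, starting from $\alpha_k=1$. Suppose that $\alpha_l$ is known. For $m\le\alpha_lN/2$, the probability that some $m$ vertices of $V_l\cup\dots\cup V_k$ span at least $(1+\zeta)m$ edges is at most
$$\Big(\frac{3kN}m\Big)^m\Big(\frac{2m}{\alpha_lN}\Big)^{(1+\zeta)m}.$$
For a small enough $c_l>0$, the sum of these terms over $1\le m\le c_lN$ tends to zero. Since $V_k$ is stable, we may put $c_k=\infty$. Now choose
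$$\alpha_{l-1}\le\min\Big\{\frac{\alpha_l}{2k^3},\frac{\zeta c_l}{k\Delta}\Big\}.$$
With high probability, the following then holds for every $l$:

(S) Any $m\le c_lN$ vertices of $V_l\cup\dots\cup V_k$ span at most $(1+\zeta)m$ edges.

*The psd bound.* Represent a cut by signs $s_v$, with mean $m_i$ on $V_i$. Fix the signs on the levels before $l$. For $v\in V_l$ with parents $u_i$, the variable $|\sum_{i<l}(s_{u_i}-m_i)|$ lies in $[0,2k]$ and has mean at most $\sqrt k$.

By Hoeffding's inequality, its average over $V_l$ exceeds $\sqrt k+1$ with probability at most $\exp(-\alpha_lN/(2k^2))$. There are at most $2^{k\alpha_{l-1}N}$ choices of the fixed signs. So, with high probability, every cut satisfies
$$-\binom k2\sum_{uv}w_{uv}s_us_v\le-\sum_{i<l}m_im_l+k(\sqrt k+1)\le\frac k2+k(\sqrt k+1).$$
Thus $\mathrm{mc}\le\frac12+O(k^{-1/2})$.

To pass to $\mathrm{sdp}$, we argue as in [9]. Let $g$ be Gaussian, with the matrix of an optimal psd solution as its covariance. Round $T_K(g)/K$ independently to signs. By (4), truncation changes each covariance by at most $2e^{-K^2/4}$, and so
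$$\mathrm{sdp}-\tfrac12\le K^2\big(\mathrm{mc}-\tfrac12\big)+e^{-K^2/4}.$$
This is at most $\varepsilon$ when $K$, and then $k$, are large.

*The linear bound.* Let $A$ be the $0/1$ adjacency matrix, and let $\chi_u$ be the incidence vector of the children of $u$. Let $X$ have unit diagonal, and agree off the diagonal with $-\rho A+\tau\sum_u\chi_u\chi_u^T$. On each edge of the graph, $y_e\ge(1+\rho-\xi)/2$, which tends to $\frac12+\frac1{8B}$ as $\xi\to0$. It remains to verify (1).

Let $b\in\{-B,\dots,B\}^n$ have support $S$, and put $t_u=\chi_u^Tb$. Each vertex has fewer than $k$ parents, so
$$b^TXb\ge(1-\xi)\|b\|^2+\sum_u(\tau t_u^2-2\rho b_ut_u).$$

For each $u\in S$, select the edges to its children in $S$, keeping only $\Delta$ of them if there are more. Let $H$ be the set of selected edges. When edges are omitted at $u$, we use the bound $\tau t_u^2-2\rho b_ut_u\ge-\rho^2b_u^2/\tau\ge-2\rho\Delta|b_u|$. It follows that
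$$b^TXb\ge(1-\xi)\|b\|^2-2\rho\sum_{uv\in H}|b_ub_v|.\tag{9}$$

Let $l$ be least with $|S|\le c_lN$. We divide the edges of $H$ according to the level of the parent.

- Discard those with a parent in a level before $l-1$. They number at most $\Delta k\alpha_{l-2}N\le\zeta c_{l-1}N<\zeta|S|$.
- Assign each edge with a parent in $V_{l-1}$ to its child.
- By (S), discarding at most $\zeta|S|$ of the other edges leaves at most one cycle in each of their components. Assign the remaining ones to distinct end-vertices.

Each vertex receives at most two edges. Therefore
$$\sum_{uv\in H}|b_ub_v|\le2B\sum_v|b_v|+2\zeta B^2|S|\le(2+\xi)B\|b\|^2,$$
and (9) gives $b^TXb\ge\xi\|b\|^2$. This proves (1), except when $\|b\|^2$ is odd and less than $1/\xi$.

In that case $l=1$ for large $N$, so each vertex receives at most one edge. Then (9) gives $b^TXb\ge\frac{1-3\xi}2\|b\|^2\ge\frac13\|b\|^2$, which suffices if $\|b\|^2\ge3$. If $\|b\|^2=1$, then $b^TXb=1$. $\square$

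## 6. Antiweb Inequalities

We return to the setting of [10]. Given a graph with vertex set $V$, add a vertex $0$, write $x_i=y_{0i}$, and impose $y_{ij}=x_i+x_j$ on every edge. An inequality in $x$ is *implied* by a family of cut inequalities if it follows from the family and these equations. The approximations in Theorems 1 and 2 need not preserve the equations, and here the odd clique inequalities are indeed weak.

The antiweb $AW(p,q)$ has vertex set $\mathbb Z_p$, with two vertices adjacent when their circular distance is less than $q$. Its complement is the web $W(p,q)$, whose stability number is $q$ [18]. The antiweb inequality $\sum_ix_i\le\lfloor p/q\rfloor$ induces a facet exactly when $q\nmid p$ (see [10]).

**Theorem 4.** *Let $q\ge2$, $p\ge2q+1$ and $q\nmid p$. The odd clique inequalities imply the inequality of $AW(p,q)$ if and only if $q\in\{2,3\}$ and $p\equiv1\pmod q$.*

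*Proof.* Sufficiency is Theorem 3 of [10].

The point with all $x_i=1/4$ and all $y_{ij}=1/2$ satisfies the equations. It also satisfies the odd clique inequalities, since there $b^TXb=b_0^2+\sum_{i\in V}(b_i^2+b_0b_i)\ge1$. For $q\ge4$ it violates the antiweb inequality.

There remains the case $q=3$ and $p=3\alpha+2$, with $\alpha\ge2$. Let $y^*$ be the average of the cut vectors of the maximum stable sets. We show that every odd clique inequality that is tight at $y^*$ is also tight at $0$. Then $(1+\varepsilon)y^*$ is feasible for small $\varepsilon>0$, and it violates the antiweb inequality.

Let $b$ give a tight inequality, and write $b(S)=\sum_{i\in S}b_i$. After a change of sign, $b_0+b(V)=2m+1$ with $m\ge0$. Tightness means that $b(S)\in\{m,m+1\}$ for every maximum stable set $S$. We must show that $m=0$.

Suppose that $m\ge1$. Averaging over rotations gives $b(V)\ge mp/\alpha>3m$, while $b(V)\le2m+2$. Hence $m=1$ and $b(V)=4$.

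Let $Q_i=\{i,i+1,i+2\}$. Since $3\nmid p$, the restriction of $b$ to $V$ is a combination $\sum_ih_i\chi^{Q_i}$ of their incidence vectors. Thus $b_i=h_i+h_{i-1}+h_{i-2}$. As $h_i-h_{i-3}$ is an integer, all the $h_i$ have the same fractional part, which is a multiple of $1/3$. From $\sum_ih_i=4/3$ we find that it is $2/3$. So the numbers $k_i=h_i+1/3$ are integers with sum $\alpha+2$.

Whenever $j-i\in\{1,4,\dots,p-1\}$, some maximum stable set $S$ misses exactly the cliques $Q_i$ and $Q_j$. Then $b(S)=2-k_i-k_j$, and so $k_i+k_j\in\{0,1\}$.

Let $\Gamma$ be the graph formed by these pairs $\{i,j\}$. An alternating sum around its cycle $i,i+1,\dots,i+4$ gives $2k_i\le3$. Thus $k_i\le1$, and the indices with $k_i=1$ form a stable set of $\Gamma$. Multiplication by $\alpha+1$, the inverse of $3$ modulo $p$, maps $\Gamma$ onto $W(p,\alpha+1)$. Therefore $\sum_ik_i\le\alpha+1$, a contradiction. $\square$

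## 7. Conclusions

For max-cut with non-negative weights, the cost of bounding the entries of $b$ does not grow with the size of the graph. Entries $0,\pm1$ recover the psd bound on the uncut weight up to a constant factor. Entries up to $B$ recover the psd relaxation up to an error of order $1/B$, apart from a logarithm. For the stable set projection, Theorem 4 confirms the weakness observed in [10].

Our estimates are not all sharp. We have not determined the exact max-cut ratio of the odd clique inequalities within $[5/4,\,1.986]$, and we do not know whether the logarithm in Theorem 2 is needed. We give no exact separation algorithm. The classification of the implied *web* inequalities, also raised in [10], is not settled here.
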